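\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fin}{F^{\mathrm{in}}}
\newcommand{\Fout}{F^{\mathrm{out}}}
\newcommand{\tFin}{\tilde F^{\mathrm{in}}}

\begin{document}

\title{Universal Policy Tracking: A Short Proof and a Correction of the Backlog Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Universal Tracking (UT) algorithm of Liu and Modiano imitates an arbitrary scheduling policy using observations that are $D$ slots old. Their main theorem states that UT raises the mean backlog by at most $D$ times the total arrival rate. We show that this is false in the generality stated, and we give a short proof of a corrected bound. The proof rests on one observation: the excess of each real queue over an explicit envelope never increases. For stationary channels and bounded stationary service independent of them, it covers all policies, arrival sequences and start-up actions, in both directions at once. The corrected bound has two extra terms, one for packets stranded at start-up and one for bursty downlink service. Examples attain it with equality and show that neither term can be dropped. In the uplink, we recover the original bound if UT idles for the first $D$ slots, if every receiver queue later empties, or if there is only one receiver.
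\end{abstract}

\section{Introduction}\label{Sec:Intro}

A wireless scheduler often learns the state of its queues only after a delay of $D$ slots, although the policy it is meant to run was designed for fresh information. Liu and Modiano \cite{LM22} proposed Universal Tracking (UT) for this situation. The controller runs the desired policy $\pi$ on an emulated network that lags $D$ slots behind, and applies the resulting actions to the real network. Their main result, stated for uplink, downlink and bi-directional traffic in \cite[Theorems 5, 10 and 11]{LM22}, is
\begin{equation}\label{Eqn:original}
  \E\big[\bar Q\big] \leqslant \E\big[\bar Q^{\pi}\big] + D\lambda .
\end{equation}
Here $\bar Q$ and $\bar Q^\pi$ are the time-average total backlogs under UT and under $\pi$ without delay, and $\lambda$ is the total arrival rate.

A single link explains the term $D\lambda$. Suppose that one packet arrives in each slot and $\pi$ delivers it at once. If UT idles until its first observation and then copies $\pi$, the real network always holds the last $D$ arrivals. This suggests comparing each real queue with the emulated queue \emph{plus the arrivals that the emulator has not yet seen}.

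Earlier work on delayed information is largely concerned with throughput and utility. Ying and Shakkottai \cite{YS11} characterize throughput regions under delayed network state, and Neely \cite{N10} treats stale backlogs as an additive error in a max-weight decision. Liang and Modiano \cite{LiM19} use virtual queues to track uncontrollable nodes, and Liu and Modiano \cite{LM21} extend tracking to unobservable nodes. The only argument for \eqref{Eqn:original} that we know is that of \cite{LM22}. It treats four kinds of queues separately, using induction when the controller idles at start-up and a decomposition into busy periods when it does not.

In this paper, we replace these arguments by a single one-step comparison. We cannot prove \eqref{Eqn:original} in its stated generality, because it is false: Theorems \ref{Thm:up_example} and \ref{Thm:down_example} give counterexamples in the two directions. We prove instead, for stationary channels and bounded stationary service independent of them, that
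\[
  \E\big[\bar Q\big] \leqslant \E\big[\bar Q^{\pi}\big] + D\lambda + (\text{service burstiness}) + \E[\text{packets stranded at start-up}] .
\]
Both counterexamples meet this bound with equality. The burstiness term is zero in the uplink and for constant service. The last term is zero if UT idles at start-up or every receiver queue later empties. When both vanish, the bound is exactly \eqref{Eqn:original}.

Several ingredients are borrowed. The window of unseen arrivals, the time shift that relates the emulated system to the ideal one, and a start-up remainder for queues that never empty all appear in \cite[Appendix A and Theorem 4]{LM22}. Our comparison is a form of the classical monotonicity and nonexpansiveness of Lindley's recursion \cite{Lin52,Loy62}; Valls and Leith \cite{VL15} use a related continuity property to compare queues with approximate multipliers. Measuring burstiness by the excess over the mean rate in a window is in the spirit of Cruz \cite{C91}. Our contributions are the envelope that handles all cases together, the corrected bound, and the counterexamples.

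Section \ref{Sec:dual} sets up the bi-directional system and states the general bound, whose whole proof is Appendix \ref{App:main}. Sections \ref{Sec:up} and \ref{Sec:down} specialize to the uplink and the downlink and compare the result with \eqref{Eqn:original}. No result of \cite{LM22} is used in the proofs.

\section{Bi-Directional System}\label{Sec:dual}

\subsection{System Model}\label{Sec:model}

We use the model of \cite{LM22}, with one index $q$ for a node, a traffic class and a direction. There are finitely many queues, with given initial backlogs. In each slot, packets arrive at transmitters, move from transmitters to receivers, and then leave the receivers. Departures from uplink receivers are part of the controller's action $\bm F(t)$. Downlink receivers have an uncontrolled service process $\bm B(t)$. Table \ref{Tab:notation} lists the quantities involved, all of which are nonnegative.

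\begin{table}[ht]
\centering
\caption{Notation}\label{Tab:notation}
\begin{tabular}{rl}
\toprule
$Q_q,\ Q^e_q,\ Q^\pi_q$ & Real, emulated and ideal backlog at the start of a slot\\
$A_q$ & External arrivals (zero at receivers)\\
$B_q$ & Uncontrolled service (zero except at downlink receivers)\\
$\bm C$ & Vector of channel rates\\
$\Fin_q,\ \Fout_q$ & Requested flow into and out of $q$ ($\Fin_q=0$ at transmitters)\\
$\tFin_q$ & Flow that actually enters $q$ from transmitters\\
\bottomrule
\end{tabular}
\end{table}

A transmitter that is short of packets divides what it has among the requests in any way. With $[x]^+=\max\{x,0\}$, the real queues obey
\begin{equation}\label{Eqn:real}
  Q_q(t+1)=\big[Q_q(t)+A_q(t)-B_q(t)+\tFin_q(t)-\Fout_q(t)\big]^+,
  \qquad \tFin_q(t)\leqslant \Fin_q(t).
\end{equation}
(The displayed model equations in \cite{LM22} credit a receiver with the requested flow, while Appendices D and F there use the actual flow. Theorem \ref{Thm:main} and both counterexamples hold under either convention.)

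The arrivals form an arbitrary fixed sequence. The processes $\bm B$ and $\bm C$ are stationary and independent of each other. Independence is vacuous in the uplink. It serves to ensure that shifting $\bm C$ in time preserves the joint law of $(\bm B,\bm C)$, which \cite[Appendices A and E]{LM22} also requires.

For a nonnegative sequence $x$, define its time average and its window sums by
\[
  \bar x=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}x(t),
  \qquad
  x^D(t)=\sum_{s=t}^{t+D-1}x(s).
\]
Let $\lambda_q\geqslant\bar A_q$, with $\lambda_q=0$ at receivers, and let $\lambda=\sum_q\lambda_q$. A set of queues used as a subscript denotes a sum, as in $Q_S(t)=\sum_{q\in S}Q_q(t)$. Expected backlogs may be infinite.

A policy $\pi$ maps the backlogs after arrivals and the channel rates to an action. As in \cite{LM22}, requests are truncated to the packets available in the state given to the policy, and we regard this truncation as part of $\pi$. UT takes arbitrary \emph{start-up actions} in slots $0,\dots,D-1$; the start-up is \emph{idle} if they are all zero. It sets $\bm Q^e(0)=\bm Q(0)$ and, for $t\geqslant0$,
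\begin{align}
  \bm F(t+D)&=\pi\big(\bm Q^e(t)+\bm A(t),\,\bm C(t+D)\big),\label{Eqn:action}\\
  Q^e_q(t+1)&=\big[Q^e_q(t)+A_q(t)-B_q(t)+\Fin_q(t+D)-\Fout_q(t+D)\big]^+.\label{Eqn:emu}
\end{align}
The ideal backlog $\bm Q^\pi$ is generated from $\bm Q(0)$ by the same recursion, with $\bm C(t)$ in place of $\bm C(t+D)$.

\subsection{Our Approach}\label{Sec:approach}

Let $N_q=A_q-B_q+\Fin_q-\Fout_q$ be the nominal net input of queue $q$. We call a sequence $U_q$ an \emph{envelope} for $q$ if, for all $t\geqslant0$,
\begin{equation}\label{Eqn:envelope}
  U_q(t)\geqslant0
  \qquad\text{and}\qquad
  U_q(t+1)-U_q(t)\geqslant N_q(t+D).
\end{equation}
In each slot, the real queue either becomes empty or changes by at most its nominal net input. Hence the excess of $Q_q(t+D)$ over an envelope cannot grow.

Let $\beta_q=\sup_{t\geqslant0}B^D_q(t)$ be the largest service offered in a window. Our envelope is
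\begin{equation}\label{Eqn:U}
  U_q(t)=Q^e_q(t)+A^D_q(t)+\big(\beta_q-B^D_q(t)\big).
\end{equation}
The window sums advance the arrivals and service in \eqref{Eqn:emu} by $D$ slots, and $\beta_q$ keeps the result nonnegative. The last term is zero except at downlink receivers.

\subsection{Performance Analysis}

The two correction terms are
\[
  \sigma_q=\E[\beta_q]-D\,\E[B_q(0)],
  \qquad
  R_q=\mathbf 1\{Q_q(t)>0\text{ for all }t\geqslant D\}\cdot\sum_{s=0}^{D-1}\tFin_q(s).
\]
The first is the \emph{service burstiness}. If $B_q\leqslant b$, then $\sigma_q\leqslant D(b-\E[B_q(0)])$. The second counts the \emph{stranded} packets, meaning those moved during start-up into a queue that never empties afterwards. Both terms vanish at transmitters.

\begin{theorem}\label{Thm:main}
In the model of Section \ref{Sec:model}, let the arrivals, the policy $\pi$ and the start-up actions be arbitrary. Let $S$ be any set of queues with $\E[\beta_q]<\infty$ for $q\in S$, as holds when service is bounded. Then
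\begin{equation}\label{Eqn:main}
  \E\big[\bar Q_S\big]\leqslant\E\big[\bar Q^\pi_S\big]+\sum_{q\in S}\big(D\lambda_q+\sigma_q+\E[R_q]\big).
\end{equation}
\end{theorem}

\emph{Proof outline:} The excess of $Q_q(t+D)$ over \eqref{Eqn:U} is nonincreasing, and its limit is at most $R_q$. We average over time and use that $\bm Q^e$ and $\bm Q^\pi$ have the same law. See Appendix \ref{App:main}.

Taking $S$ to be one queue, one direction or the whole network gives the per-queue, one-directional and bi-directional bounds. When packets are conserved, $\sum_qR_q\leqslant\sum_q(Q_q(0)+A^D_q(0))$, so the gap is at most a constant that does not depend on $\pi$.

\section{Uplink}\label{Sec:up}

\subsection{Performance Analysis}

In the uplink $\bm B=0$, so $\beta_q=\sigma_q=0$ and only the start-up term remains.

\begin{theorem}\label{Thm:up}
In the uplink, \eqref{Eqn:original} holds for all arrivals and all policies under any one of the following conditions:
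\begin{itemize}
\item[(a)] the start-up is idle;
\item[(b)] almost surely, each receiver queue is empty at some time $t\geqslant D$;
\item[(c)] there is one receiver, and it is credited only with packets actually sent.
\end{itemize}
\end{theorem}

\emph{Proof outline:} Conditions (a) and (b) give $R_q=0$. Under (c), we apply the one-step comparison to the total backlog of each class. See Appendix \ref{App:up}.

\subsection{Comparison with the Original Bound}

In \cite{LM22}, Theorem 5 is deduced from Theorems 2 and 4. The start-up remainder in Theorem 4 need not cancel, however. The emulator does not record where a packet was sent during start-up, and so it may never ask for that packet to be delivered. This can happen even if the start-up action is $\pi$ applied to the known initial state.

\begin{theorem}\label{Thm:up_example}
There is an uplink system with one transmitter, two receivers, constant channels, $D=1$, $\lambda=2$ and $\bm F(0)=\pi(\bm Q(0),\bm C(0))$ in which $\bar Q^\pi=0$ and $\bar Q=3$. Thus \eqref{Eqn:original} fails, while \eqref{Eqn:main} holds with equality for the total backlog.
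\end{theorem}

\emph{Proof outline:} The start-up action moves one packet to a receiver that the emulated system never uses. See Appendix \ref{App:up_example}.

\section{Downlink}\label{Sec:down}

\subsection{Performance Analysis}

Two other envelopes complement Theorem \ref{Thm:main}. The first recovers \eqref{Eqn:original} when the emulator uses the current service. The second allows unbounded service when the link rates are bounded.

\begin{theorem}\label{Thm:down}
Consider a downlink or bi-directional system as in Section \ref{Sec:model}, with no assumption on $\beta_q$.
\begin{itemize}
\item[(i)] Suppose that \eqref{Eqn:emu} holds with $B_q(t+D)$ in place of $B_q(t)$, either because the two are equal or because the emulator is told the current service at the end of each slot. Then \eqref{Eqn:main} holds without the terms $\sigma_q$. In particular, condition (a) or (b) of Theorem \ref{Thm:up} implies \eqref{Eqn:original}.
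\item[(ii)] For unmodified UT, suppose that $\Fin_q(t)\leqslant c$ for all $t$ at every downlink receiver queue. Then \eqref{Eqn:main} holds with $Q_q(0)+2Dc$ in place of $\sigma_q+\E[R_q]$ at these queues.
\end{itemize}
\end{theorem}

\emph{Proof outline:} Only the choice of envelope changes. See Appendix \ref{App:down}.

\subsection{Comparison with the Original Bound}

The argument in \cite[Appendix E]{LM22} gives the real system in slot $t+D$ the same service as the emulated system in slot $t$, and also the same action. This is the situation of Theorem \ref{Thm:down}(i). In UT itself, the two services are $\bm B(t+D)$ and $\bm B(t)$ on one sample path, and the actions are computed from that path. Stationarity does not allow us to shift the service while keeping the actions fixed. In fact, no function of $D$ and $\lambda$ alone bounds the gap.

\begin{theorem}\label{Thm:down_example}
For each integer $L\geqslant2$, there is a downlink system with one transmitter, one receiver, a constant channel, bounded stationary service, idle start-up and $D=\lambda=1$ in which
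\[
  \bar Q^\pi=\frac{L-1}{2}
  \qquad\text{and}\qquad
  \bar Q=\bar Q^\pi+L
\]
on every sample path. Thus \eqref{Eqn:original} fails, while \eqref{Eqn:main} holds with equality for the total backlog.
\end{theorem}

\emph{Proof outline:} The receiver serves a batch once every $L$ slots. The policy sends each batch just in time, so under UT each batch just misses its service. See Appendix \ref{App:down_example}.

This example contradicts Theorems 8--10 of \cite{LM22}. Viewed as a bi-directional system with no uplink traffic, it also contradicts Theorem 11 there.

\section{Conclusion}

The backlog analysis of UT reduces to the fact that a queue's excess over an envelope cannot grow. This gives the gap $D\lambda$ of Liu and Modiano under the conditions of Theorems \ref{Thm:up} and \ref{Thm:down}(i). In general that gap can be exceeded, and for bounded stationary service independent of the channels, Theorem \ref{Thm:main} bounds the difference by the stranded packets and the service burstiness. An idle start-up removes the first of these. It would be useful to know whether the second can be reduced for particular policies, such as joining the shortest queue.

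\appendix
\section*{Appendices}

\section{Proof of Theorem \ref{Thm:main}}\label{App:main}

Fix $q\in S$ and a sample path with $\beta_q<\infty$. The three terms of \eqref{Eqn:U} are nonnegative. By \eqref{Eqn:emu} and $[x]^+\geqslant x$,
\begin{align*}
  U_q(t+1)-U_q(t)
  &\geqslant A_q(t)-B_q(t)+\Fin_q(t+D)-\Fout_q(t+D)\\
  &\qquad+\big(A_q(t+D)-A_q(t)\big)-\big(B_q(t+D)-B_q(t)\big)\\
  &=N_q(t+D).
\end{align*}
So $U_q$ is an envelope.

For any envelope, the excess $X_q(t)=[Q_q(t+D)-U_q(t)]^+$ satisfies
\begin{equation}\label{Eqn:monotone}
  X_q(t+1)\leqslant X_q(t).
\end{equation}
Indeed, if $Q_q(t+D+1)=0$, then $X_q(t+1)=0$. Otherwise \eqref{Eqn:real} and \eqref{Eqn:envelope} give
\[
  Q_q(t+D+1)-Q_q(t+D)\leqslant N_q(t+D)\leqslant U_q(t+1)-U_q(t).
\]

By \eqref{Eqn:real}, $Q_q(D)\leqslant Q_q(0)+A^D_q(0)+\sum_{s<D}\tFin_q(s)$, and so $X_q(0)\leqslant\sum_{s<D}\tFin_q(s)$. Also $X_q(t)=0$ whenever $Q_q(t+D)=0$. Hence \eqref{Eqn:monotone} gives $\bar X_q=\lim_tX_q(t)\leqslant R_q$.

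Now average the inequality $Q_S(t+D)\leqslant U_S(t)+X_S(t)$ over time. A fixed time shift does not change a time average, and each arrival lies in at most $D$ windows. Therefore
\[
  \bar Q_S\leqslant\bar Q^e_S+\sum_{q\in S}\Big(D\lambda_q+\overline{\beta_q-B^D_q}+R_q\Big).
\]

It remains to take expectations. By Birkhoff's theorem \cite{B31}, the time averages of a stationary integrable sequence converge almost surely to a limit with the same mean. Applied to $B^D_q$, this shows that the middle term in the sum has mean $\sigma_q$. Finally, $\bm Q^e$ is the same function of $(\bm B,\bm C(\cdot+D))$ as $\bm Q^\pi$ is of $(\bm B,\bm C)$. These pairs have the same law, so $\E[\bar Q^e_S]=\E[\bar Q^\pi_S]$. \qed

\section{Proof of Theorem \ref{Thm:up}}\label{App:up}

Under (a) or (b), every $R_q$ is almost surely zero, and Theorem \ref{Thm:main} applies.

Under (c), let $S$ be the queues of one class and let $r\in S$ be its receiver queue. We show by induction that $Q_S(t+D)\leqslant U_S(t)$. This holds at $t=0$ because transfers create no packets. If $Q_r(t+D+1)=0$, it holds at $t+1$ because $U_r\geqslant0$ and, by Appendix \ref{App:main}, $X_q\equiv0$ at every transmitter. Otherwise the receiver delivered its whole request in slot $t+D$. Transfers within $S$ cancel, so
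\begin{align*}
  Q_S(t+D+1)-Q_S(t+D)&=A_S(t+D)-\Fout_r(t+D)\\
  &=N_S(t+D)\leqslant U_S(t+1)-U_S(t).
\end{align*}
This completes the induction. Sum over the classes, and then average and take expectations as in Appendix \ref{App:main}. \qed

\section{Proof of Theorem \ref{Thm:up_example}}\label{App:up_example}

There is one class, and all link rates equal $2$. List the backlogs as (transmitter, receiver 1, receiver 2). Let $\bm Q(0)=(1,0,0)$, $A(0)=1$, $A(1)=0$, and $A(t)=2$ for $t\geqslant2$.

The policy is as follows. If the transmitter has exactly one packet, that packet moves to receiver 1. If it has at least two, two pass through receiver 2 and are delivered in the same slot. In addition, each receiver delivers whatever it held at the start of the slot.

The ideal and emulated systems coincide, since the channels are constant. They deliver two packets through receiver 2 in every slot except slot $1$, and are empty at all times $t\geqslant1$. So $\bar Q^\pi=0$.

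In the real system, the start-up action moves one packet to receiver 1, giving $\bm Q(1)=(1,1,0)$. In slot $1$, UT requests two packets through receiver 2, giving $\bm Q(2)=(0,1,0)$. In slot $2$ it requests nothing, giving $\bm Q(3)=(2,1,0)$. In every later slot, two packets arrive and two leave through receiver 2. So $\bar Q=3$, while $D\lambda=2$ and $\sum_qR_q=1$. \qed

\section{Proof of Theorem \ref{Thm:down}}\label{App:down}

(i) Take $U_q(t)=Q^e_q(t)+A^D_q(t)$. This is an envelope because \eqref{Eqn:emu} now contains $B_q(t+D)$. The rest of Appendix \ref{App:main} applies with the term $\beta_q-B^D_q$ deleted. In its last step, $\bm B$ and $\bm C$ are both shifted by $D$, which again preserves their joint law.

(ii) At a downlink receiver, where $A_q=\Fout_q=0$, take
\[
  U_q(t)=Q^e_q(t+D)+\sum_{s=t+D}^{t+2D-1}\big(c-\Fin_q(s)\big)\geqslant0.
\]
From $t$ to $t+1$, the first term changes by at least $\Fin_q(t+2D)-B_q(t+D)$, and the sum changes by $\Fin_q(t+D)-\Fin_q(t+2D)$. So $U_q$ is an envelope. By \eqref{Eqn:monotone}, $X_q(t)\leqslant X_q(0)\leqslant Q_q(D)\leqslant Q_q(0)+Dc$. Hence
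\[
  Q_q(t+D)\leqslant Q^e_q(t+D)+Q_q(0)+2Dc.
\]
To put this on the same time index as the other queues, write $Q^e_q(t+D)=Q^e_q(t)+\delta_q(t)$, where $\delta_q(t)=Q^e_q(t+D)-Q^e_q(t)$. By \eqref{Eqn:emu}, $\delta_q(t)\leqslant\sum_{s=t+D}^{t+2D-1}\Fin_q(s)$. The definition of $U_q$ then gives $U_q(t)\leqslant Q^e_q(t)+Dc$, and so also
\[
  Q_q(t+D)\leqslant Q^e_q(t)+Q_q(0)+2Dc.
\]
Use this last inequality at downlink receivers and the envelope \eqref{Eqn:U} at all other queues. Then sum, average and take expectations as in Appendix \ref{App:main}. \qed

\section{Proof of Theorem \ref{Thm:down_example}}\label{App:down_example}

There is one class, and the link rate is $L$. Let $\theta$ be uniform on $\{0,\dots,L-1\}$. Let $B(t)=L$ if $t\equiv\theta\pmod L$, and $B(t)=0$ otherwise. This process is stationary, with $\beta=L$ and $\sigma=L-1$. Initially the transmitter is empty and the receiver holds one packet. The arrivals are $A(0)=0$ and $A(t)=1$ for $t\geqslant1$.

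Suppose the transmitter has $x$ packets after arrivals and the receiver has $y$. The policy sends $\min\{x,L\}$ packets if $y>0$ or $x\geqslant L$, and sends nothing otherwise.

The ideal and emulated systems coincide. Up to and including slot $\theta$ we have $y>0$, so each arrival is forwarded at once. In slot $\theta$ the receiver serves all $1+\theta\leqslant L$ packets, leaving the system empty. From then on, the transmitter collects $L$ packets and sends them in slot $\theta+nL$, for each $n\geqslant1$, and they are served in that slot. The transmitter backlog cycles through $0,\dots,L-1$ and the receiver backlog stays at $0$. So $\bar Q^\pi=(L-1)/2$.

The real system makes the same transfers one slot later. They are all feasible, and its transmitter backlog at time $t+1$ is the ideal one at time $t$ plus $A(t)$. This adds $1$ to the average. The first $1+\theta$ packets have left the real receiver by the end of slot $\theta+L$. For $n\geqslant1$, the $n$th batch reaches the receiver in slot $\theta+nL+1$ and is served in slot $\theta+(n+1)L$. The receiver therefore holds $L$ packets at the start of $L-1$ out of every $L$ slots, which adds $L-1$ to the average. The total gap is $L=D\lambda+\sigma$, and every $R_q$ is zero.

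The failure is not caused by critical load: raising the nonzero values of $B$ from $L$ to $2L$ leaves all backlogs unchanged. \qed

\end{document}
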